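# Learning a Bregman Divergence When the Dimension Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for learning a smooth Bregman divergence on a $d$-dimensional cube stop decaying once $d$ exceeds the logarithm of the sample size $m$. We determine how far they can be improved for uniformly distributed inputs. For $d\le\log m$, the minimax $L^2$ error is $m^{-1/(d+2)}/d$ up to absolute constants. For every $d$ from $\log m$ to $\exp(m^{0.99})$, it lies between $c/\log m$ and $C\log\log m/\log m$. No sparsity is assumed. Max-affine generators also approximate with a number of pieces independent of $d$. In high dimension, however, any learner that outputs polynomially many pieces has error at least $c/\sqrt{\log m}$.

## 1 Introduction

A differentiable convex function $\phi$ generates the Bregman divergence
$$D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle .$$
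Siahkamari, Xia, Saligrama, Castañón and Kulis [1] learn such divergences with a method called PBDL, which fits a maximum of $K$ affine functions. They work on a cube and assume that $\nabla\phi$ is Lipschitz from $\ell_\infty$ to $\ell_1$. Their Theorem 1 gives approximation error $O(K^{-1/d})$, and their Theorem 3 gives squared regression error $O_p(m^{-1/(d+2)})$.

Both bounds require exponentially many pieces or samples in $d$. We show that this choice of norms permits much better behavior when the coordinates are independent. Up to a factor $\log\log m$, the problem is only as hard as it is in dimension $\min(d,\log m)$.

Our contributions are:

- A minimax lower bound for all $m$ and $d$. It is tight up to an absolute constant for $d\le\log m$, and up to $\log\log m$ for $d\le\exp(m^{0.99})$.
- A proof that every such divergence is within $\epsilon$ of a Walsh polynomial with $\exp(O(\epsilon^{-1}\log(1/\epsilon)))$ terms, in any dimension.
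- Upper and lower bounds for max-affine generators. In high dimension PBDL needs $\exp(\Omega(\epsilon^{-2}))$ samples, whereas $\exp(O(\epsilon^{-1}\log(1/\epsilon)))\log(2d)$ suffice.

The longer proofs are in the appendix.

## 2 Related work

Later work on divergence learning gives faster solvers [2], neural parameterizations [3], and query bounds that depend on covering numbers of the input space [4]. We know of no rate for the class in [1] that remains useful for $d\gg\log m$. For fixed $d$, the exponent $1/(d+2)$ is the classical one for Lipschitz regression [5]. Our claim in that regime is the sharp dependence on $d$.

The closest structural results are Friedgut's junta theorem [6] and Austin's analogue for $\ell_\infty$-Lipschitz functions [7]. They show that such functions depend essentially on boundedly many coordinates. Their hypothesis controls a first moment of the influences, which gives degree $O(\epsilon^{-2})$ in $L^2$. Feldman and Vondrák [8] obtained degree $O(\epsilon^{-1})$ for XOS set functions from a second moment bound. Lemma 2 supplies such a bound for every $\ell_\infty$-Lipschitz function.

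Kelman, Kindler, Lifshitz, Minzer and Safra [9] used random partitions and hypercontractivity to concentrate Boolean functions of total influence $I$ on $\exp(O(I\log I))$ coefficients. Lemma 3 is a real-valued relative of their theorem. Its proof combines random partitions with the mixed-norm recursion used for Bohnenblust–Hille inequalities [10]. Eskenazis and Ivanisvili [11] introduced those inequalities into learning theory.

De, Nadimpalli, O'Donnell and Servedio [12] approximate suprema of Gaussian processes by maxima of boundedly many affine functions. That result concerns function values, whereas a divergence also depends on gradients. Our lower bound uses Assouad's method [13] and a random partition of unity in the spirit of [14].

## 3 Problem Formulation and Approach

Let $\mathcal F_d$ be the set of differentiable convex functions on $[-1,1]^d$ such that
$$\|\nabla\phi(x)-\nabla\phi(x')\|_1\le\|x-x'\|_\infty .$$
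This is the assumption of [1] with smoothness $\beta=1$ and radius $R=1$. Other values rescale the divergence by $\beta R^2$. Put $\mathcal D_d=\{D_\phi:\phi\in\mathcal F_d\}$.

Unless stated otherwise, points are independent and uniform, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $|x|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Loss Functions

In regression we observe $m$ independent triples $(x_t,x_t',y_t)$ with $|y_t|\le4$ and $\mathbb E[y_t\mid x_t,x_t']=D_\phi(x_t,x_t')$. The minimax error is
$$\mathcal R(m,d)=\inf_{\hat D}\ \sup\ \big(\mathbb E\|\hat D-D_\phi\|^2\big)^{1/2},$$
where the supremum is over $\phi\in\mathcal F_d$ and all such label distributions.

For relative comparisons drawn from a distribution on quadruples, we use the hinge risk of [1]:
$$\mathcal L(D)=\mathbb E\max\{0,\,1+D(x_1,x_2)-D(x_3,x_4)\}.$$

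### 3.2 Walsh polynomial fitting

We treat a divergence as a scalar function of $2d$ variables.

**Lemma 1.** *Every $D\in\mathcal D_d$ takes values in $[0,2]$ and is 2-Lipschitz for $\ell_\infty$ in each argument.*

*Proof.* Integrating along a segment gives $0\le D(x,x')\le\frac12\|x-x'\|_\infty^2$. The gradient in $x$ is $\nabla\phi(x)-\nabla\phi(x')$, whose $\ell_1$ norm is at most 2. For the other argument,
$$D(x,x')-D(x,x'')=D(x'',x')+\langle\nabla\phi(x'')-\nabla\phi(x'),x-x''\rangle .$$
This has absolute value at most $\delta^2/2+2\delta$, where $\delta=\|x'-x''\|_\infty$. Subdividing $[x',x'']$ removes the quadratic term. ∎

Write each coordinate as $x_i=\sum_{s\ge1}2^{-s}\xi_{i,s}$, with independent uniform signs $\xi_{i,s}$. For a finite set $S$ of digits $(i,s)$, let $\chi_S=\prod_{(i,s)\in S}\xi_{i,s}$. These Walsh functions form an orthonormal basis. We write $\hat f(S)$ for the coefficients of $f$ and call $|S|$ the degree.

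### 3.3 Learning Algorithms

For $d\le\log m$, we estimate the projection of $D$ onto a fixed subspace, described in A5, by empirical averages. Projecting the result onto the compact set $\mathcal D_d$ at most doubles the error. For larger $d$, we minimize empirical loss over a finite net of $\mathcal D_d$.

Both procedures return a Bregman divergence. We make no claim of computational efficiency.

### 3.4 Analysis

**Approximation Guarantees.** Let $\operatorname{osc}_if(x)$ be the maximum minus the minimum of $f$ as the $i$th coordinate of $x$ ranges over $[-1,1]$.

**Lemma 2.** *If $f:[-1,1]^N\to\mathbb R$ is 1-Lipschitz for $\ell_\infty$, then $\big\|\sum_i\operatorname{osc}_if\big\|\le16$.*

This controls the degree. The next lemma controls the number of terms. For a function $F$ of signs, let $\Delta_iF$ be half the difference between $F$ and $F$ with its $i$th sign flipped.

**Lemma 3.** *Let $F:\{\pm1\}^N\to[-1,1]$ and $\Gamma=\big\|\sum_i|\Delta_iF|\big\|$. For every integer $r\ge2$,*
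$$\sum_{|S|\le r}|\hat F(S)|^{2-1/(20r)}\le C(1+\Gamma)^2r^3 .$$

Set $T(\epsilon)=\exp(C\epsilon^{-1}\log(1/\epsilon))$, with $C$ sufficiently large.

**Theorem 1.** *Let $0<\epsilon<1/2$. Every $D\in\mathcal D_d$ is within $\epsilon$ in $L^2$ of a Walsh polynomial of degree at most $C/\epsilon$ with at most $T(\epsilon)$ terms. Moreover, $\mathcal D_d$ contains an $\epsilon$-net $\mathcal N$ with $\log|\mathcal N|\le T(\epsilon)\log(2d)$.*

**Generalization Error.** The following is our main result.

**Theorem 2.** *Let $m\ge2$, $d\ge1$ and $k=\min(d,\lceil\log m\rceil)$.*

1. *$\mathcal R(m,d)\ge c\,m^{-1/(k+2)}/k$.*
2. *If $d\le\log m$, then $\mathcal R(m,d)\le C\,m^{-1/(d+2)}/d$.*
3. *If $n=m/\log(2d)\ge16$, then $\mathcal R(m,d)\le C\log\log n/\log n$.*

**Corollary 1.** *Suppose that $(x_1,x_2)$ and $(x_3,x_4)$ each have density at most $\kappa$ relative to the uniform distribution. From $m$ independent comparisons, with $n\ge16$ as above, one can learn $\hat D\in\mathcal D_d$ with*
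$$\mathbb E\mathcal L(\hat D)\le\inf_{D\in\mathcal D_d}\mathcal L(D)+C\sqrt\kappa\,\frac{\log\log n}{\log n}.$$

**Max-Affine Generators.** A max-affine function is differentiable almost everywhere, so its divergence is well defined in $L^2$.

**Theorem 3.**

1. *Let $K\ge2$, $k=\min(d,\lceil\log K\rceil)$ and $\phi(x)=\sum_{i\le k}x_i^2/(2k)$. Then $\phi\in\mathcal F_d$, and every max-affine $h$ with at most $K$ pieces satisfies*
$$\|D_h-D_\phi\|\ge\frac{K^{-1/k}}{15\sqrt k}.$$
2. *For every $d$, $\phi\in\mathcal F_d$ and $0<\epsilon<1/2$, some max-affine $h$ with at most $e^{T(\epsilon)}$ pieces satisfies $\|D_h-D_\phi\|\le\epsilon$.*

**Discussion of Theorem 2.**

**Case 1 ($d\le\log m$).** The bounds match with absolute constants. The factor $1/d$ keeps the error small even when $m^{-1/(d+2)}$ is of constant order.

**Case 2 ($\log m<d\le\exp(m^{0.99})$).** The error is $(\log m)^{-1+o(1)}$ throughout this range. PBDL uses at most one piece per observed point. By Theorem 3, its error is therefore at least $c/\sqrt{\log m}$, even for a Mahalanobis target.

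**Independent coordinates.** Theorem 1 extends to product measures with marginal densities bounded below, after composing with the Lipschitz quantile maps. The constants then depend on the density bound. Some assumption on the distribution is necessary.

**Proposition 1.** *For each $d$ there is an input distribution on the cube under which the minimax $L^2$ error over $\mathcal D_d$ is at least $c$ for all $m\le e^{d/8}/4$, even with noiseless labels.*

## 4 Conclusions

Under the smoothness assumption of [1] and uniform inputs, dimension beyond $\log m$ has almost no statistical cost. Max-affine fitting with polynomially many pieces cannot attain the resulting rate.

Two gaps remain. We have not removed the factor $\log\log m$, which parallels the gap between [9] and the Fourier entropy–influence conjecture. Also, our bounds on the number of max-affine pieces differ by an exponential. We have not determined its true order.

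## Appendix

- Standard facts (A1)
- Proofs of Lemmas 2 and 3 (A2, A3)
- Sparse approximation and covering (A4)
- Statistical upper and lower bounds (A5, A6)
- Max-affine generators (A7)
- Dependent coordinates (A8)

### A1 Standard facts

Bonami's hypercontractive inequality [15, Chapter 9] implies, for $1<p\le2$ and any function $G$ of signs,
$$\sum_{|S|\le\nu}\hat G(S)^2\le(p-1)^{-\nu}\|G\|_{L^p}^2. \tag{1}$$

Let $1\le p\le2$ and $1/p'=\frac12(1/p+1/2)$. Hölder's inequality for mixed norms, followed by Minkowski's inequality, gives for any matrix $a$
$$\|a\|_{\ell_{p'}}^2\le\Big(\sum_\alpha\|a_{\alpha\cdot}\|_{\ell_2}^p\Big)^{1/p}\Big(\sum_\beta\|a_{\cdot\beta}\|_{\ell_2}^p\Big)^{1/p}. \tag{2}$$

Finally, the Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. For $X$ uniform on $[-1,1]^k$ and any $z$, this gives
$$\mathbb P(|X-z|\le t)\le(3t/\sqrt k)^k. \tag{3}$$

### A2 Proof of Lemma 2

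Write $A_i=\operatorname{osc}_if$, and let $\mathbb E_i$ average over coordinate $i$. Every Lipschitz $g$ satisfies $\operatorname{osc}_ig\le2\mathbb E_i|\partial_ig|$. Since $\|\nabla f\|_1\le1$ almost everywhere, $\sum_i\mathbb EA_i\le2$.

Let $g\ge0$ be Lipschitz and let $a>0$. On each line in direction $i$, the function $A_i$ is constant and $g\le\min g+\operatorname{osc}_ig$. Hence
$$A_i\mathbf 1\{A_i\le a\}\,g\le2\mathbb E_i\big[|\partial_if|\,g\big]+2a\,\mathbb E_i|\partial_ig|.$$
Summing and averaging,
$$\mathbb E\sum_iA_i\mathbf 1\{A_i\le a\}\,g\le2\mathbb Eg+2a\,\mathbb E\|\nabla g\|_1. \tag{4}$$

Take $g=\zeta(A_j/a)$, where $\zeta:\mathbb R\to[0,1]$ is 4-Lipschitz, equals 1 on $[1/2,1]$, and vanishes outside $[1/4,2]$. The function $A_j$ is 2-Lipschitz for $\ell_\infty$. So the right side of (4) is at most $18\,\mathbb P(a/4\le A_j\le2a)$.

Now integrate over $a>0$. On the left, keep only $a\in[A_j,2A_j]$ and the indices with $A_i\le A_j$. This yields
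$$\mathbb E\sum_iA_iA_j\mathbf 1\{A_i\le A_j\}\le63\,\mathbb EA_j.$$
Summing over $j$ and using symmetry in $i,j$ gives $\mathbb E(\sum_iA_i)^2\le2\cdot63\cdot2<16^2$. ∎

**Consequence for digits.** Fixing all digits of level below $s$ leaves a cube of half-side $2^{1-s}$. Flipping $\xi_{i,s}$ moves along a coordinate line of that cube. Apply Lemma 2 in each such cube, and let $S_s$ be the set of level-$s$ digits in $S$. Then
$$\Big(\sum_S|S_s|^2\hat f(S)^2\Big)^{1/2}=\Big\|\sum_i\Delta_{i,s}f\Big\|\le\Big\|\sum_i|\Delta_{i,s}f|\Big\|\le16\cdot2^{-s}. \tag{5}$$

### A3 Proof of Lemma 3

For $\nu\ge1$, define $p(\nu)$ by $1/p(\nu)=1/2+1/(6\nu)$. Then
$$(p(\nu)-1)^{-\nu}=\Big(1+\frac2{3\nu-1}\Big)^\nu\le e,\qquad 2-p(\nu)=\frac2{3\nu+1}. \tag{6}$$

**Step 1: small degree.** Let $G$ be a function of signs with $|G|\le1$, and put $I=\sum_i\mathbb E|\Delta_iG|$. We claim that for $j\ge1$,
$$\big\|(\hat G(S))_{|S|\le j}\big\|_{\ell_{p(j)}}^2\le2^{j+1}(1+I)^2. \tag{7}$$

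Put $J_i=\sum_{S\ni i,\,|S|\le j}\hat G(S)^2$ and $\Lambda=\sum_iJ_i^{3/4}$. Apply (1) to $\Delta_iG$ with $p=3/2$, and use $|\Delta_iG|\le1$. This gives $\Lambda\le2^{3j/4}I$.

If $\Lambda=0$, the claim is immediate. Otherwise discard the indices with $J_i=0$, and set $\pi_i=J_i^{3/4}/\Lambda$ and $\pi_S=\prod_{i\in S}\pi_i$. Then $\sum_S\pi_S\le e$. For $1\le|S|\le j$ we also have $\pi_S^{-1/(3j)}\le\sum_{i\in S}\pi_i^{-1/3}$. By Hölder's inequality, the left side of (7) is at most
$$e^{1/(3j)}\sum_{|S|\le j}\hat G(S)^2\pi_S^{-1/(3j)}\le2\Big(1+\sum_iJ_i\pi_i^{-1/3}\Big)=2(1+\Lambda^{4/3}).$$
This proves (7).

**Step 2: merging blocks.** Distribute the variables among the $2^L$ leaves of a complete binary tree. Identify each node with the set of variables below it. Call $S$ *admissible* if it has at most $j$ elements in each leaf.

For a node $B$ of height $s$, fix the variables outside $B$. Let $N_B$ be the $\ell_{p(j2^s)}$ norm of the admissible coefficients of the restricted function. Put $M_B=\mathbb EN_B^2$, averaging over the fixed variables. By (7) and Jensen's inequality, $M_B\le2^{j+1}(1+\Gamma)^2$ at every leaf.

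Let $B$ have children $P,Q$ of height $s$, and put $p=p(j2^s)$. With the variables outside $B$ fixed, let $a_{\alpha\beta}$ be the coefficient of $\alpha\cup\beta$, for admissible $\alpha\subseteq P$ and $\beta\subseteq Q$. Let $G_\alpha(\xi_Q)$ be the coefficient of $\alpha$ when $\xi_Q$ is also fixed.

Since $a_{\alpha\beta}=\hat G_\alpha(\beta)$ and $|\beta|\le j2^s$, (1) and (6) give $\|a_{\alpha\cdot}\|_{\ell_2}\le\sqrt e\,\|G_\alpha\|_{L^p}$. Therefore
$$\Big(\sum_\alpha\|a_{\alpha\cdot}\|_{\ell_2}^p\Big)^{1/p}\le\sqrt e\,(\mathbb E_{\xi_Q}N_P^p)^{1/p}\le\sqrt e\,(\mathbb E_{\xi_Q}N_P^2)^{1/2}.$$
The same holds with $P$ and $Q$ exchanged. In (2) we have $p'=p(j2^{s+1})$, so Cauchy–Schwarz gives $M_B\le e\sqrt{M_PM_Q}$. At the root, since the exponent is at most 2,
$$\sum_{S\text{ admissible}}|\hat F(S)|^{p(j2^L)}\le e^L2^{j+1}(1+\Gamma)^2. \tag{8}$$

**Step 3: a random partition.** Take $j=\lceil\log_2r\rceil+5$, and choose $L$ with $6r\le j2^L<12r$. Then $2^L<2r$. Assign the variables to leaves independently and uniformly. A fixed $S$ with $|S|\le r$ is inadmissible with probability at most
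$$2^L\Big(\frac{er}{j2^L}\Big)^j\le2^{L-j}\le\tfrac12 .$$
Average (8) over the assignment. Its right side is at most $C(1+\Gamma)^2r^3$. Finally, $p(j2^L)\le2-1/(20r)$ by (6), and $|\hat F(S)|\le1$. ∎

### A4 Proof of Theorem 1

Fix $r\ge2$, and let $F$ be the conditional expectation of $D/2$ given the $2dr$ digits of level at most $r$. By Lemma 1, $D/2$ is 2-Lipschitz on $[-1,1]^{2d}$. Thus $\|D/2-F\|\le2^{1-r}$. Summing (5) over $s$ and applying Jensen's inequality gives $\Gamma\le32$.

Since $\sum_S|S|^2\hat F(S)^2\le\Gamma^2$, the coefficients of degree above $r$ have total squared mass at most $C/r^2$.

Let $\theta=r^{-100r}$. By Lemma 3, the coefficients of degree at most $r$ and magnitude at most $\theta$ have total squared mass at most
$$\theta^{1/(20r)}\cdot Cr^3=C/r^2.$$
At most $\theta^{-2}$ coefficients remain, by Parseval's identity. Taking $r=\lceil C/\epsilon\rceil$ proves the first claim.

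Round the remaining coefficients to multiples of $\theta^2$, which costs at most $\theta$ in norm. Each term then has at most $(2dr+1)^r(2\theta^{-2}+1)$ possibilities. The resulting cover has logarithmic size at most $r^{Cr}\log(2d)$. Moving its centers into $\mathcal D_d$ at most doubles its radius. ∎

### A5 Statistical upper bounds

**Proof of Theorem 2(3) and Corollary 1.** We may assume $n$ is large, since the losses are bounded. Choose $\epsilon=C\log\log n/\log n$, with $C$ large enough that $T(\epsilon)\le\sqrt n$. Then $\log|\mathcal N|\le m/\sqrt n$.

By Hoeffding's inequality, the empirical minimizer over $\mathcal N$ has expected risk within $Cn^{-1/4}$ of the best member of $\mathcal N$. For squared loss this gives
$$\mathbb E\|\hat D-D\|^2\le\epsilon^2+Cn^{-1/4}.$$
For hinge loss, use $|\mathcal L(D)-\mathcal L(D')|\le2\sqrt\kappa\,\|D-D'\|$. ∎

**Proof of Theorem 2(2).** Let $q=2^{s_0}$ for an integer $s_0\ge0$, and put $n_j=c_0d\,2^{-j/2}$. Choose the absolute constant $c_0$ so small that $\sum_{j\ge1}n_j\log(ed/n_j)\le d/4$.

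Let $V$ be spanned by the $\chi_S$ on $[-1,1]^d$ with $|S_{s_0+j}|\le n_j$ for all $j\ge1$. Then
$$\dim V\le q^d\prod_j(ed/n_j)^{n_j}\le q^de^{d/4}.$$
Let $\Pi$ project onto $V$. By (5), every 1-Lipschitz $f$ satisfies
$$\|f-\Pi f\|^2\le\sum_{j\ge1}\frac{256\cdot4^{-s_0-j}}{n_j^2}\le\frac C{(dq)^2}. \tag{9}$$

Subtract an affine function so that $\nabla\phi(0)=0$, making $\phi$ 1-Lipschitz. Write $D(x,x')=\phi(x)+H(x,x')$. The function $H$ is affine in $x$ and 2-Lipschitz in $x'$. Apply $\Pi$ to $\phi$ and to the second argument of $H$. By (9), $D$ is within $C/(dq)$ of the fixed space
$$U=(V\otimes1)+(\operatorname{span}\{1,x_1,\dots,x_d\}\otimes V).$$

For each member $\psi$ of an orthonormal basis of $U$, estimate its coefficient by $m^{-1}\sum_ty_t\psi(x_t,x_t')$. This estimate is unbiased, with variance at most $16/m$. Thus
$$\mathbb E\|\hat D-D\|^2\le\frac C{(dq)^2}+\frac{16(d+2)e^{d/4}q^d}{m}.$$

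Put $Q=m^{1/(d+2)}$. If $Q\ge2$, choose $Q/4<q\le Q/2$. The second term is then at most $16(d+2)(e^{1/4}/2)^dQ^{-2}$. If $Q<2$, choose $q=1$. Since $m\ge e^d$, the second term is then at most $16(d+2)e^{-3d/4}$. In both cases the total is at most $C/(dQ)^2$. ∎

### A6 Proof of Theorem 2(1)

We place one unknown sign in each of many small cells that together cover a constant fraction of the cube. The sign multiplies a radial oscillation, which the term $\langle\nabla\phi(x'),x'\rangle$ of the divergence amplifies.

All functions below depend only on the first $k$ coordinates, and $|x|$ refers to those coordinates. Put $q=C_0m^{1/(k+2)}$, where $C_0\ge20$ is chosen later, and $\rho=\sqrt k/q$.

**Step 1: smooth cells.** Let
$$w(z)=\Big(\frac{1+|z|^2/\rho^2}{2}\Big)^{-2k}.$$
Then $w(z)\ge1$ for $|z|\le\rho$, and $w(z)\le(|z|/\rho)^{-2k}$ everywhere. Differentiation gives
$$|\nabla w|\le2q\sqrt k\,w,\qquad\|\nabla^2w\|_{\rm op}\le8q^2k\,w.$$

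Fix a smooth $G:[0,1]\to[0,1]$ that is 0 on $[0,1/2]$ and 1 on $[2/3,1]$. For a finite set $Z\subset\mathbb R^k$ and $z\in Z$, put
$$p_z(x)=\frac{w(x-z)}{1/12+\sum_{z'\in Z}w(x-z')},\qquad B_z=G(p_z).$$
The denominator obeys the same relative derivative bounds as $w$. Hence, whatever $Z$ is,
$$|\nabla B_z|\le Cq\sqrt k,\qquad\|\nabla^2B_z\|_{\rm op}\le Cq^2k. \tag{10}$$

The sets $O_z=\{p_z>1/2\}$ are disjoint, and $B_z$ and its derivatives vanish off $O_z$. On $O_z$ we have $w(x-z)>1/12$, so $(|x-z|/\rho)^k<4$. By (3),
$$\mathbb P(O_z)\le4(3/q)^k. \tag{11}$$

**Step 2: the cells cover a constant fraction.** Draw $Z$ from a Poisson process with one point, on average, per ball of radius $\rho$. Restrict it to a bounded region containing the $8\rho$-neighborhood of the cube.

Fix $x$ in the cube and write $v(z)=(|x-z|/\rho)^k$. With probability $e^{-8}$, exactly one point has $v\le1$ and none has $1<v\le8$. Independently, the total weight of the points with $v>8$ has mean at most $\int_8^\infty v^{-2}\,dv=1/8$. It is therefore at most $1/4$ with probability at least $1/2$. When both events occur, some $p_z(x)$ is at least $3/4$.

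Also $\mathbb P(|x|^2\ge k/6)\ge1/5$, because $|x|^2/k$ lies in $[0,1]$ and has mean $1/3$. By Fubini's theorem, we can fix $Z$ and a phase $\alpha\in\{0,\pi/2\}$ such that the disjoint sets
$$E_z=\big\{x:\ p_z(x)\ge\tfrac34,\ \ |x|^2\ge\tfrac k6,\ \ |\sin(q|x|^2+\alpha)|\ge2^{-1/2}\big\}$$
have total probability at least $e^{-8}/20$.

**Step 3: the generators.** For $\theta\in\{\pm1\}^Z$, set
$$f_z(x)=\frac{\gamma}{(kq)^2}B_z(x)\cos(q|x|^2+\alpha),\qquad f_\theta=\sum_z\theta_zf_z,\qquad\phi_\theta=\frac{|x|^2}{4k}+f_\theta .$$
The cosine factor also satisfies (10) on the cube. Therefore
$$|f_z|\le\frac{\gamma}{(kq)^2},\qquad|\nabla f_z|\le\frac{C\gamma}{k^{3/2}q},\qquad\|\nabla^2f_z\|_{\rm op}\le\frac{C\gamma}k.$$
Choose the absolute constant $\gamma>0$ so that the last bound is at most $1/(2k)$. Since the $O_z$ are disjoint, $0\preceq\nabla^2\phi_\theta\preceq I_k/k$. It follows that $\|\nabla^2\phi_\theta\,u\|_1\le\|u\|_\infty$, so $\phi_\theta\in\mathcal F_d$.

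**Step 4: each sign is hard to learn.** Use labels in $\{-4,4\}$. The Kullback–Leibler divergence between two such labels with means $a,b\in[0,2]$ is at most $(a-b)^2/12$.

Flipping $\theta_z$ changes $D_{\phi_\theta}(x,x')$ by at most $C/(kq)$, and only if $x$ or $x'$ lies in $O_z$. By (11), the Kullback–Leibler divergence between the two laws of the sample is at most $Cmq^{-2}(3/q)^k$. This is at most $1/2$ for a sufficiently large absolute $C_0$. Under a uniform prior on $\theta$, Pinsker's inequality then shows that every guess of $\theta_z$ is wrong with probability at least $1/4$.

**Step 5: each sign matters.** Let $D_0$ be the divergence of $|x|^2/(4k)$. Averaging over the first argument gives
$$W_\theta(x'):=\mathbb E_x(D_{\phi_\theta}-D_0)(x,x')=\mathbb Ef_\theta-f_\theta(x')+\langle\nabla f_\theta(x'),x'\rangle .$$
Near a point of $E_z$ we have $B_z=1$. So the last term equals $\theta_zs(x')$ there, where
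$$s(x')=-\frac{2\gamma|x'|^2}{k^2q}\sin(q|x'|^2+\alpha),\qquad|s(x')|\ge\frac{\gamma}{5kq}.$$
The other two terms total at most $2\gamma/(kq)^2\le\gamma/(10kq)$ in absolute value. Thus, on $E_z$, $W_\theta$ has the sign of $\theta_zs$ and magnitude at least $\gamma/(10kq)$.

Given any estimator, put $\hat W=\mathbb E_x(\hat D-D_0)$. For each $x'\in E_z$, the sign of $s(x')\hat W(x')$ is a guess of $\theta_z$. Jensen's inequality and Step 4 give
$$\mathbb E\|\hat D-D_{\phi_\theta}\|^2\ge\mathbb E\|\hat W-W_\theta\|^2\ge\frac14\cdot\frac{e^{-8}}{20}\Big(\frac{\gamma}{10kq}\Big)^2 .$$
Substituting $q$ finishes the proof. ∎

### A7 Proof of Theorem 3

**Part 1.** Let $a=\nabla h$. Apply the orthogonal projection $(I-\mathbb E_x)(I-\mathbb E_{x'})$ to $D_h-D_\phi$. The result is $-\langle a(x')-\mathbb Ea-\nabla\phi(x'),x\rangle$. Since $a$ takes at most $K$ values almost everywhere,
$$\|D_h-D_\phi\|^2\ge\frac1{3k^2}\,\mathbb E\operatorname{dist}(X,Z)^2,$$
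where $X$ is uniform on $[-1,1]^k$ and $Z\subset\mathbb R^k$ has at most $K$ points. By (3), the distance exceeds $\sqrt k\,K^{-1/k}/6$ with probability at least $1/2$. The squared error is therefore at least $K^{-2/k}/(216k)$.

**Part 2.** It suffices to obtain error $C\epsilon$. By Theorem 1, there is a nonempty set $J$ of $n_0\le CT(\epsilon)/\epsilon$ coordinates such that
$$\|D_\phi-\mathbb E[D_\phi\mid x_J,x_J']\|\le\epsilon .$$
Put $b=\lceil n_0^2/\epsilon^6\rceil$. If fewer than $b$ coordinates lie outside $J$, enlarge $J$ to all coordinates.

Write $x=(u,v)$ with $u=x_J$, and define
$$\Phi(u)=\mathbb E_v\phi(u,v),\qquad\delta(u)=\mathbb E_v\langle\nabla_v\phi(u,v),v\rangle .$$
Then $\mathbb E[D_\phi\mid u,u']=D_\Phi(u,u')+\delta(u')$. The function $\delta$ is 1-Lipschitz. Subtracting $\nabla_v\phi(u,0)$ inside its definition shows that $0\le\delta\le1$.

Let $\Psi=\Phi+\epsilon|u|^2/(2|J|)$, so that $|D_\Psi-D_\Phi|\le2\epsilon$. Let $Z$ be a grid in $[-1,1]^J$ with $\ell_\infty$ covering radius at most $\eta=(\epsilon^3/|J|)^{1/2}$. Let $\ell_z$ be the tangent plane of $\Psi$ at $z$. We reproduce the extra term $\delta$ by setting
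$$t(v)=\frac2b\sum_{i\le b}|v_i|,\qquad h(u,v)=\max_{z\in Z}\big[\ell_z(u)+\delta(z)(t(v)-1)\big].$$
If $J$ contains all coordinates, then $\delta=0$ and we take $t=1$. Because $\delta\ge0$, the function $h$ is max-affine with at most $2^b|Z|$ pieces. This meets the stated bound after enlarging the constant in $T$.

Put $\tau=|t(v)-1|$, so that $\|\tau\|\le b^{-1/2}$. Comparing an active $z$ with the grid point nearest to $u$ gives
$$|h(x)-\Psi(u)|\le\eta^2+\tau,\qquad\frac{\epsilon}{2|J|}|u-z|^2\le D_\Psi(u,z)\le\eta^2+\tau .$$
In particular, $\mathbb E|u-z|^2\le4\epsilon^2$.

Let $z'$ and $\sigma'\in\{\pm1\}^b$ specify the piece active at $x'$. Then
$$D_h(x,x')=D_\Psi(u,z')+\delta(z')+\big(h(x)-\Psi(u)\big)-\frac{2\delta(z')}b\sum_{i\le b}\sigma_i'v_i .$$
The last two terms have norm at most $C\epsilon$, since $v$ is independent of $x'$. The first two are 5-Lipschitz in $z'$ together, by Lemma 1 applied to $\Psi/2$. Replacing $z'$ by $u'$ therefore costs at most $C\epsilon$. ∎

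### A8 Proof of Proposition 1

The Gilbert–Varshamov bound gives $Z\subset\{\pm1\}^d$ with $|Z|\ge e^{d/8}$ and pairwise Euclidean distances at least $\sqrt d$. Let $\zeta$ be smooth, equal to 1 near 0, and zero on $[1/4,\infty)$. For a small absolute $\gamma>0$ and $\theta\in\{\pm1\}^Z$, put
$$\phi_\theta(x)=\frac{|x|^2}{4d}+\gamma\sum_{z\in Z}\theta_z\,\zeta(|x-z|^2/d).$$
The bumps do not overlap, so $0\preceq\nabla^2\phi_\theta\preceq I/d$ and $\phi_\theta\in\mathcal F_d$. For $z,z'\in Z$,
$$D_{\phi_\theta}(z,z')=\frac{|z-z'|^2}{4d}+\gamma(\theta_z-\theta_{z'}).$$
Draw inputs uniformly from $Z$, and draw $\theta$ uniformly. If $m\le|Z|/4$, at least half of $Z$ is unseen. For unseen $z$ and $z'\ne z$, every prediction has mean squared error at least $\gamma^2$. Such pairs have probability at least $1/4$. ∎
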